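# When Does the Shifted Graph Neural Tangent Kernel Survive Depth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Song and Sun [QSS23] study a one-level graph neural tangent kernel (GNTK) whose ReLU is shifted by a bias $b$, and separately a multi-level GNTK with no shift. In their spectral gap bound, the shift costs a factor $\exp(-b^2/2)$. We determine what it costs over $L$ levels. Every connected graph has a critical bias $b_c$. For separated inputs and $b\le b_c$, the gap is at least $e^{-O(L)}$, and training is equivalent to GNTK regression at width $e^{O(L)}$. For $b>b_c$ the kernel stays positive definite, but both its inverse gap and the width needed for equivalence are towers of exponentials of height $L\pm O(1)$. We give a counting formula for $b_c^2$, accurate to $O(\log\log\Delta)$ on graphs of maximum degree $\Delta$. It lies between $2\log\Delta$ and $4\log\Delta$ regardless of the number of nodes $N$. Finally, narrow networks can escape the collapse, and in the worst case they do so up to width $\Theta(\Delta^2\log N)$.

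## 1 Introduction

Graph neural networks (GNNs) are a standard tool for learning from molecules, social networks and other relational data. Their training can be analyzed through the neural tangent kernel [JGH18], whose graph version is due to [DHS+19]. For a single level, [QSS23] bound the width at which training agrees with GNTK regression by a polynomial in the inverse of the kernel's smallest eigenvalue, called its spectral gap.

That paper also introduces two extensions. The first replaces the ReLU $\sigma(z)$ by $\sigma(z-b)$, which makes activations sparse and training cheaper [SYZ21]. Its stated gap is $\exp(-b^2/2)$ up to polynomial factors, so a constant bias appears harmless. The second is a recursion for the unshifted kernel with many levels. When the two are combined, the bias removes signal at each level while aggregation adds it back. We therefore ask:

<p align="center"><i>How large a bias can a graph support before its deep GNTK loses its spectral gap, and what then happens to the equivalence with training?</i></p>

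Our contributions are as follows.

- We prove a sharp transition at a critical bias $b_c$. The critical window shrinks exponentially with depth, uniformly in the size of the graph.
- We locate $b_c$ by counting correlated pairs of inputs in a single neighborhood.
- We show that the inverse gap, and the width needed for equivalence, jump at $b_c$ from at most exponential to tower-type.
- We find the worst-case width at which a finite network starts to follow the collapse of its kernel.

## 2 Related Work

**Shifted activations.** The factor $\exp(-b^2/2)$ for one hidden layer is due to [SYZ21], and [QSS23] carry it over to one-level GNNs. The closest work on depth is [PBL+24], which observes that the variance recursion of a fully connected shifted-ReLU network is unstable at the edge of chaos. That recursion is scalar, and for a scalar recursion a threshold and a fast collapse are elementary. On a graph the variances obey no closed recursion, because they depend on the correlations inside each neighborhood.

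**Spectral gaps and convergence.** Gap bounds for unshifted activations on separated data appear in [OS20, KMM24, BRS26]. Lemma A.4 uses the idea, found in [OS20, BRS26], of isolating one activation boundary. Our upper bound on the width follows the perturbation scheme of [ALS19, ADH+19], and we claim no novelty for that scheme.

**Deep graph kernels.** The effect of depth on wide GNNs is studied in [HLD+22, NAC23, DH23], with an emphasis on over-smoothing at exponential rates. The plain ReLU is homogeneous, so it has no threshold in the size of the signal.

**Threshold phenomena.** The dichotomy we prove resembles the one between extinction and propagation in reaction–diffusion equations [Zla06]. We borrow the outline of that theory: two open sets of parameters, and a strict comparison that leaves only one point between them.

## 3 Multi-Level Shifted Graph Neural Tangent Kernel

Let $G$ be a connected undirected graph on $N\ge2$ nodes with unit inputs $x_u\in\mathbb R^d$. As in [DHS+19], the neighborhood $\mathcal N(u)$ contains $u$. Let $A_{uv}=\mathbf 1[v\in\mathcal N(u)]$ and $\Delta=\max_u|\mathcal N(u)|$. To cover networks that compensate for the shift by rescaling, we allow a gain $\gamma\ge1$. The usual choice is $\gamma=1$. Put
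$$B=\gamma A,\qquad K=\gamma\Delta,\qquad \omega=\log\log(4K),\qquad r_*=\frac1{8\sqrt{\log(2K)}}.$$
Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$. Constants $c,C$ are absolute. A constant $C_\star$ may depend on the graphs, the inputs, $b$, $\gamma$ and the accuracy, but not on depth or width.

### 3.1 Graph Neural Network

**Definition 3.1 (Shifted GNN).** For a bias $b>0$ and width $m$, let $g^1_u=x_u$ and
$$z^l_u=W^lg^l_u,\qquad h^l_u=\sqrt{2/m}\,\sigma(z^l_u-b),\qquad g^{l+1}_u=\sum_vB_{uv}h^l_v .$$
The output is $f(\theta,u)=\langle a,h^L_u\rangle$, where $\theta=(W^1,\dots,W^L,a)$. At initialization $\theta_0$, all entries are independent, standard Gaussian in $W^l$ and uniform on $\{\pm1\}$ in $a$. A neuron is *active* at $u$ if its entry of $z^l_u$ exceeds $b$.

### 3.2 Graph Neural Tangent Kernel

**Definition 3.2 (Shifted GNTK).** Let $\Sigma_1(u,v)=P_1(u,v)=\langle x_u,x_v\rangle$. For a centered Gaussian vector $Z$ with covariance $\Sigma_l$, define
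$$T_l(u,v)=2\,\mathbb E[\sigma(Z_u-b)\sigma(Z_v-b)],\qquad \dot T_l(u,v)=2\Pr[Z_u>b,\ Z_v>b],$$
$$\Theta_l=P_l\circ\dot T_l+T_l,\qquad \Sigma_{l+1}=BT_lB,\qquad P_{l+1}=B\Theta_lB,$$
where $\circ$ is the entrywise product. The *amplitude* of $u$ is $r_l(u)=\sqrt{\Sigma_l(u,u)}/b$, and $M_l=\max_ur_l(u)$.

For $b=0$ and $\gamma=1$, $\Theta_L$ is the kernel of [QSS23, Appendix C] with one Combine operation per level. The graph-level kernel of graphs $G_i,G_j$ is $\sum_{u\in G_i,v\in G_j}\Theta_L(u,v)$, computed on the disjoint union of the dataset.

### 3.3 Training and regression

**Definition 3.3 (Equivalence width).** Given training nodes $S$, labels $Y\in\{\pm1\}^S$ and $\varepsilon\in(0,1)$, let
$$u^*(v)=\Theta_L(v,S)\,\Theta_L[S]^{-1}Y.$$
Run gradient descent on $\frac12\|Y-\kappa f(\theta,S)\|_2^2$. We write $m_L$ for the least width at which some multiplier $\kappa\in(0,1)$ and some step size achieve the following with probability at least $0.9$: the iterates converge, and $|\kappa f(\theta_\infty,v)-u^*(v)|\le\varepsilon$ at every node $v$, training nodes included.

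## 4 The Critical Bias and Its Consequences

### 4.1 The transition

**Theorem 4.1 (Critical bias).** There is a unique $b_c=b_c(G)>0$, depending also on the inputs and the gain, with the following properties. For $b\ne b_c$, let $l_0=\lceil C\log(2+\omega/|\log(b/b_c)|)\rceil$.

- If $b<b_c$, then $M_l>4$ for some $l\le l_0$, and every amplitude tends to infinity.
- If $b=b_c$, then $r_*\le M_l\le4$ for all $l$.
- If $b>b_c$, then $M_l\to0$, and $|\Theta_L(u,v)|\le1/\mathrm{tow}(L-l_0)$ for all $u,v$ and all $L\ge2l_0$.

Hence, for any gain, the fraction of active neurons tends to $1/2$ or to $0$ unless $b$ is exactly critical.

**Theorem 4.2 (Location of the critical bias).** Let

- $\nu_u(\rho)$ be the number of ordered pairs $(v,v')\in\mathcal N(u)^2$ with $\langle x_v,x_{v'}\rangle\ge\rho$,
- $\beta=\max_u\max_{\rho\in[0,1]}(1+\rho)\log(\gamma^2\nu_u(\rho))$,
- $G[u,k]$ be the subgraph induced by the ball of radius $k\ge1$ around $u$.

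Then
$$\beta-C\omega\le b_c^2\le\beta+C$$
and
$$0\le\log b_c(G)-\max_u\log b_c(G[u,k])\le C\omega e^{-ck}.$$

We always have $2\log K\le\beta\le4\log K$. For $\gamma=1$, inputs with a common correlation $\rho\ge0$ give $\beta=2(1+\rho)\log\Delta$, so the whole range occurs. The order of the error term $\omega$ cannot be improved (Appendix C).

### 4.2 Spectral gap and equivalence

As in [QSS23], inputs are *$\delta$-separated* if $\|x_u\pm x_v\|_2\ge\delta>0$ for all $u\neq v$.

**Theorem 4.3 (Spectral gap).** Given

- $\delta$-separated inputs,
- training nodes $S$ with pairwise different neighborhoods,

let $\Lambda_L=\lambda_{\min}(\Theta_L[S])$. Then $\Lambda_L>0$ for every $L$, and for all large $L$,
$$\Lambda_L\ge e^{-C_\star L}\quad\text{if } b\le b_c,$$
$$\mathrm{tow}(L-C_\star)\le1/\Lambda_L\le\mathrm{tow}(L+C_\star)\quad\text{if } b>b_c.$$
The same holds for the graph-level kernel of connected graphs $G_1,\dots,G_n$ with jointly $\delta$-separated inputs, with $b_c$ replaced by $\min_ib_c(G_i)$.

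The condition on $S$ is necessary, since nodes with equal neighborhoods have equal rows in $\Theta_L$ for $L\ge2$.

**Theorem 4.4 (Equivalence for node-level regression).** Under the node-level assumptions of Theorem 4.3, for all large $L$,
$$m_L\le e^{C_\star L}\quad\text{if } b\le b_c,$$
$$\mathrm{tow}(L-C_\star)\le m_L\le\mathrm{tow}(L+C_\star)\quad\text{if } b>b_c.$$
In the second case, at each width $m\le\mathrm{tow}(L-C_\star)$, the network and its gradient vanish at initialization with probability at least $0.9$.

This separates the inductive and transductive settings of [QSS23]. Let $\gamma=1$, let the training nodes form a path, and add one unlabeled node adjacent to all of them. The path has $b_c=O(1)$, whereas the whole graph has $b_c^2\ge(2-o(1))\log N$. For $b$ between these values, the one unlabeled node lowers the required width from a tower to an exponential.

### 4.3 Narrow networks

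**Theorem 4.5 (Width at which the collapse sets in).** Let $\gamma=1$.

1. Suppose $b^2\ge\beta+C$, $m\ge C\Delta^2\log N$ and $L\ge C\log\log(100Nm)$. With probability at least $0.9$, no neuron of level $L$ is active at any node at initialization.
2. Suppose $\Delta\ge C$, $N\ge\Delta^{100}$ and $b^2=8\log\Delta$. There is a graph with these parameters and separated inputs for which the following holds whenever $\Delta\le m\le c\Delta^2\log N$ and $3\le L\le e^{cm}$. With probability at least $0.9$, some node has at least $m/4$ active neurons in level $L$ at initialization.

The bias in part 2 satisfies the hypothesis of part 1. On that graph, widening the network turns it from active to silent.

## 5 Overview of Techniques

**Monotone dynamics.** The shifted ReLU is nonnegative, increasing and convex. Gaussian comparison therefore makes the covariance recursion monotone in the entrywise order. Small amplitudes collapse, while one amplitude above $4$ sustains itself on a single edge and then spreads.

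**Sharpness.** Scaling a bounded covariance by $t^2$ scales every entry of the next covariance by at least $t^{2p}$, for an absolute $p>1$. The ratio between the trajectories of two biases thus grows doubly exponentially. Only one trajectory can stay between $r_*$ and $4$, and the argument does not involve $N$.

**Location.** A pair of inputs with correlation $\rho$ contributes about $e^{-b^2/(1+\rho)}$ to a variance at level 2. Outside the window in Theorem 4.2, this level already decides the outcome.

**Spectral gap.** We keep only the linear part of each activation. Since $A$ is symmetric, these linear maps remain invertible on the range of $A$. Training nodes therefore stay separated, by an amount controlled by the smallest amplitude.

## 6 Conclusion

The one-level cost $\exp(-b^2/2)$ of a shift hides a phase transition in depth. Its location is set, to leading order, by one neighborhood. Beyond it, GNTK regression still interpolates the labels, but it describes training only at tower-type widths.

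Our results assume the same bias at all levels. The constants in Theorems 4.3 and 4.4 depend on the instance, and we do not prove a matching lower bound on $m_L$ for $b\le b_c$.

## References

- [ADH+19] Arora, Du, Hu, Li, Salakhutdinov, Wang. On exact computation with an infinitely wide neural net. NeurIPS 2019.
- [ALS19] Allen-Zhu, Li, Song. A convergence theory for deep learning via over-parameterization. ICML 2019.
- [BRS26] Becchetti, Russo, Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.
- [DH23] DeZoort, Hanin. Principles for initialization and architecture selection in graph neural networks with ReLU activations. arXiv:2306.11668.
- [DHS+19] Du, Hou, Póczos, Salakhutdinov, Wang, Xu. Graph neural tangent kernel: Fusing graph neural networks with graph kernels. NeurIPS 2019.
- [HLD+22] Huang et al. Towards deepening graph neural networks: A GNTK-based optimization perspective. arXiv:2103.03113.
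- [JGH18] Jacot, Gabriel, Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS 2018.
- [KMM24] Karhadkar, Murray, Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630.
- [NAC23] Niu, Anitescu, Chen. Graph neural network-inspired kernels for Gaussian processes in semi-supervised learning. arXiv:2302.05828.
- [OS20] Oymak, Soltanolkotabi. Toward moderate overparameterization. IEEE J. Sel. Areas Inf. Theory, 2020.
- [PBL+24] Price, Daultry Ball, Lam, Jones, Tanner. Deep neural network initialization with sparsity inducing activations. ICLR 2024.
- [QSS23] Qin, Song, Sun. Is solving graph neural tangent kernel equivalent to training graph neural network? arXiv:2309.07452.
- [SYZ21] Song, Yang, Zhang. Does preprocessing help training over-parameterized neural networks? NeurIPS 2021.
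- [Zla06] Zlatoš. Sharp transition between extinction and propagation of reaction. J. Amer. Math. Soc., 2006.

# Appendix

**Roadmap.** Section A collects Gaussian estimates. Sections B to F prove Theorems 4.1 to 4.5, in that order.

## A Notations and Probability Tools

Between matrices, $\le$ is the entrywise order and $\preceq$ is the semidefinite order. Let $\xi$ be a standard Gaussian with density $\varphi$. For a centered Gaussian vector $Z$ with covariance $Q$, put
$$\mathcal T(Q)_{uv}=2\,\mathbb E[\sigma(Z_u-1)\sigma(Z_v-1)].$$
Then $Q_l=\Sigma_l/b^2$ satisfies $Q_{l+1}=B\,\mathcal T(Q_l)B$.

Besides the Hoeffding, Chernoff and Bernstein inequalities, we use these standard facts.

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- A standard Gaussian $m\times m'$ matrix with $m'\le m$ has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$.
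- (Hanson–Wright) For a standard Gaussian or uniform sign vector $w$ and a fixed matrix $E$, $|w^\top Ew-\operatorname{tr}E|\le C\|E\|_F\log m$ with probability at least $1-m^{-3}$.
- (Powers–Størmer) For $Q,Q'\succeq0$, $\|Q^{1/2}-Q'^{1/2}\|_F^2$ is at most the trace norm of $Q-Q'$.

**Lemma A.1.** The function $\psi(r)=(2\,\mathbb E\,\sigma(r\xi-1)^2)^{1/2}$ is increasing, and
$$\max\{r-1,\ \tfrac r2e^{-1/(2r^2)}\}\le\psi(r)\le re^{-1/(4r^2)}.$$

*Proof.* With $t=1/r$, we have $\psi(r)^2=2r^2\int_0^\infty s^2\varphi(s+t)\,ds$, which increases with $r$. The exponential bounds follow from $e^{-t^2}\varphi(\sqrt2s)\le\varphi(s+t)\le e^{-t^2/2}\varphi(s)$. The bound $r-1$ follows from $\sigma(r\xi)\le\sigma(r\xi-1)+\mathbf 1[\xi>0]$ and the triangle inequality in $L^2$. ∎

The matrix $\mathcal T(Q_l)$ is positive semidefinite, has nonnegative entries, and has diagonal $\psi(r_l(u))^2$. Hence
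$$\max_{v\in\mathcal N(u)}\psi(r_l(v))\le r_{l+1}(u)\le K\psi(M_l).\tag{1}$$

**Lemma A.2 (Comparison).** There is an absolute $p>1$ such that, for $Q,Q'\succeq0$:

1. if $Q\le Q'$, then $\mathcal T(Q)\le\mathcal T(Q')$;
2. if $t\ge1$ and $t^2Q_{uu}\le16$ for all $u$, then $\mathcal T(t^2Q)\ge t^{2p}\,\mathcal T(Q)$.

*Proof.* (1) This is Slepian's interpolation argument. Along the segment from $Q$ to $Q'$, the derivative of $\mathbb EF(Z)$ is $\frac12\sum_{i,j}(Q'-Q)_{ij}\,\mathbb E\,\partial_{ij}F(Z)$. Take $F(z)=s(z_u)s(z_v)$, where $s$ is a softplus approximation of $\sigma(\cdot-1)$. Since $s,s',s''\ge0$, all second partial derivatives of $F$ are nonnegative. Now pass to the limit.

(2) In polar coordinates, $(Z_u,Z_v)=R(\alpha,\alpha')$, where $R\sim\chi_2$ is independent of $(\alpha,\alpha')$ and $|\alpha|\le\sqrt{Q_{uu}}$. Only $\alpha,\alpha'>0$ contribute. Fix such values, and for $s\in[1,t]$ let
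$$I(s)=\int_0^\infty\sigma(sR\alpha-1)\,\sigma(sR\alpha'-1)\,Re^{-R^2/2}\,dR.$$
Substituting $R\mapsto R/s$ and differentiating gives $sI'(s)/I(s)=\mathbb E_\mu[R^2]-2$, where the probability measure $\mu$ has density proportional to the displayed integrand.

Relative to the law of $\chi_4$, this density is proportional to $\sigma(s\alpha-1/R)\,\sigma(s\alpha'-1/R)$. That function is nondecreasing in $R$, and it vanishes for $R\le1/4$ because $s\alpha\le4$. Chebyshev's association inequality gives
$$\mathbb E_\mu[R^2]\ge\mathbb E[\chi_4^2\mid\chi_4>1/4]=:2+2p>4.$$
Thus $I(t)\ge t^{2p}I(1)$. Averaging over $(\alpha,\alpha')$ finishes the proof. ∎

**Lemma A.3 (One pair).** Let $k_b(\rho)=2\,\mathbb E[\sigma(Z-b)\sigma(Z'-b)]$ for standard Gaussians with correlation $\rho$. Then $k_b$ is nondecreasing on $[-1,1]$, and for $b\ge1$ and $\rho\in[0,1]$,
$$cb^{-4}e^{-b^2/(1+\rho)}\le k_b(\rho)\le2b^{-3}e^{-b^2/(1+\rho)}.$$

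*Proof.* Monotonicity follows from Lemma A.2. Write $Z=U+V$ and $Z'=U-V$, where $U,V$ are independent with variances $(1\pm\rho)/2$.

By the AM–GM inequality, the product is at most $\sigma(U-b)^2$. The upper bound then follows from $\mathbb E\,\sigma(\xi-t)^2\le\varphi(t)\int_0^\infty s^2e^{-ts}ds=2\varphi(t)/t^3$.

For the lower bound, the event $\{|V|\le1/b,\ b+2/b\le U\le b+3/b\}$ has probability at least $cb^{-2}e^{-b^2/(1+\rho)}$. On it, the product is at least $b^{-2}$. ∎

**Lemma A.4 (One level with unequal thresholds).** Given

- jointly Gaussian standard variables $Z_1,\dots,Z_n$ whose correlations satisfy $1-\rho_{ij}^2\ge\zeta^2$ for $i\ne j$, where $\zeta\in(0,1]$,
- thresholds $t_i\in[0,\bar t]$,

the matrix with entries $\mathbb E[\sigma(Z_i-t_i)\sigma(Z_j-t_j)]$ has smallest eigenvalue at least $ce^{-\bar t^2}\zeta^3/n^4$.

*Proof.* Fix a unit vector $y$ and an index $i$ with $y_i^2\ge1/n$. For $j\ne i$, write $Z_j=\rho_{ij}Z_i+V_j$. The vector $V$ is independent of $Z_i$, and each $V_j$ has variance at least $\zeta^2$.

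Put $\tau=\zeta/(2n)$. By a union bound, with probability at least $1/2$ we have $|\rho_{ij}t_i+V_j-t_j|>\tau$ for all $j\ne i$. For such $V$, on the interval $|Z_i-t_i|\le\tau$, the sum $\sum_jy_j\sigma(Z_j-t_j)$ equals $y_i\sigma(Z_i-t_i)$ plus an affine function of $Z_i$.

By scaling, the squared $L^2[-\tau,\tau]$ distance from $\sigma$ to the affine functions is $c\tau^3$. The density of $Z_i$ on the interval is at least $ce^{-\bar t^2}$. So the sum has second moment at least $ce^{-\bar t^2}\tau^3/n$. ∎

## B Existence of the Critical Bias

We say that $b$ *ignites* at level $l$ if $M_l>4$, and that it *collapses* at level $l$ if $M_l<r_*$.

**Lemma B.1 (Ignition).** If $b$ ignites at some level, every amplitude tends to infinity.

*Proof.* Suppose $r_l(u)>4$, and let $e=\{u,v\}$ be an edge with $v\neq u$. Put $s_j^2=\sum_{w,w'\in e}\mathcal T(Q_j)_{ww'}$. Then $s_l\ge\psi(r_l(u))>3$.

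Both $\mathcal N(u)$ and $\mathcal N(v)$ contain $e$, so all four entries of $Q_{j+1}[e]$ are at least $s_j^2$. Comparing with the constant $2\times2$ matrix by Lemma A.2 gives
$$s_{j+1}\ge2\psi(s_j)\ge2s_j-2.$$
Hence $s_{l+k}\ge2+2^k$. Also $r_{j+1}(u)\ge s_j$. By (1) and $\psi(r)\ge r-1$, every node has amplitude at least $s_j-N$ at level $j+1+N$. ∎

**Lemma B.2 (Collapse).** If $b$ collapses at level $l$, then $1/M_{l+k}\ge\max\{\mathrm{tow}(k),2^k/r_*\}$ for all $k\ge0$. Moreover, $|\Theta_L(u,v)|\le1/\mathrm{tow}(L-l)$ for $L\ge2l$.

*Proof.* Let $s_j=1/M_j$. If $s_j>1/r_*$, then $s_j^2/8\ge\max\{s_j,\log K\}$. So (1) gives $s_{j+1}\ge s_je^{s_j^2/4}/K\ge s_je^{s_j}$, which proves the first claim.

At every level, $\dot T_j(u,u)\le e^{-s_j^2/2}$ and $T_j(u,u)\le\Sigma_j(u,u)e^{-s_j^2/2}$. By induction, $\Sigma_j(u,u)\le K^{2j-2}$ and $P_j(u,u)\le jK^{2j-2}$. Therefore
$$\Theta_L(u,u)\le(2K)^{2L}e^{-s_L^2/2}.$$
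For $L\ge2l$ we have $s_L^2\ge4^{L-l}/r_*^2\ge64L\log(2K)$, so the right side is at most $1/s_L$. The off-diagonal entries obey the same bound because $\Theta_L\succeq0$. ∎

**Lemma B.3 (Trajectories separate).** Let $b'<b$. If $b'$ has not ignited before level $l$, then
$$M_l(b')\ge(b/b')^{p^{l-1}}M_l(b).$$

*Proof.* Put $t_j=(b/b')^{p^{j-1}}$. We show that $Q_j(b')\ge t_j^2Q_j(b)$ for $j\le l$. Equality holds for $j=1$. If the claim holds for some $j<l$, then the diagonal of $t_j^2Q_j(b)$ is at most $16$. Lemma A.2 gives
$$\mathcal T(Q_j(b'))\ge\mathcal T(t_j^2Q_j(b))\ge t_{j+1}^2\,\mathcal T(Q_j(b)).$$
Multiplying by $B$ on both sides preserves the entrywise order. ∎

**Proof of Theorem 4.1.** Each $M_l$ is continuous in $b$. So the biases that eventually ignite form an open set, as do those that eventually collapse. These sets are disjoint by Lemmas B.1 and B.2, and nonempty because $M_1=1/b$. Since $(0,\infty)$ is connected, some $b_c$ belongs to neither. Then $r_*\le M_l(b_c)\le4$ for all $l$.

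Now apply Lemma B.3. If $b>b_c$, then $M_l(b)\le4(b_c/b)^{p^{l-1}}$. If $b<b_c$, then either $b$ has ignited before level $l$, or $M_l(b)\ge r_*(b_c/b)^{p^{l-1}}$. Thus $b$ has collapsed, respectively ignited, by level $l$ as soon as
$$p^{l-1}|\log(b/b_c)|>\log(4/r_*).\tag{2}$$
Since $\log(4/r_*)\le C\omega$, this holds at $l=l_0$. Lemmas B.1 and B.2 give the stated behavior, which also implies uniqueness. ∎

## C Location of the Critical Bias

Taking $\rho=1$, and using $\nu_u\le\Delta^2$, gives $2\log K\le\beta\le4\log K$. By definition,
$$r_2(u)^2=\frac{\gamma^2}{b^2}\sum_{v,v'\in\mathcal N(u)}k_b(\langle x_v,x_{v'}\rangle).\tag{3}$$

**Upper bound.** List the pairs in $\mathcal N(u)^2$ by decreasing correlation, and let $\rho_j$ be the positive part of the $j$-th correlation. Then $(1+\rho_j)\log(\gamma^2j)\le\beta$. For $\rho_j>0$ this holds because $\nu_u(\rho_j)\ge j$. For $\rho_j=0$ it holds because $\gamma^2j\le K^2$.

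If $b^2\ge\beta+C_0$, it follows that $\gamma^2e^{-b^2/(1+\rho_j)}\le e^{-C_0/2}/j$. By Lemma A.3 and $b^2\ge2\log K$,
$$M_2^2\le2b^{-5}e^{-C_0/2}(1+2\log\Delta)\le r_*^2/4\tag{4}$$
for a large absolute $C_0$. So $b$ collapses, and $b_c^2\le\beta+C_0$.

**Lower bound.** Let $b^2=\beta-C_1\omega$. We may assume this is at least $1$, since otherwise the claim holds with a larger constant. Let $(u,\rho)$ attain the maximum defining $\beta$, so that $\gamma^2\nu_u(\rho)=e^{\beta/(1+\rho)}$. By (3) and Lemma A.3,
$$r_2(u)^2\ge cb^{-6}e^{(\beta-b^2)/(1+\rho)}\ge c(4\log K)^{-3}(\log4K)^{C_1/2}>16$$
for a large absolute $C_1$. So $b$ ignites, and $b<b_c$.

**The error term is needed.** Let $\gamma=1$ and let all inputs be equal, so that $\beta=4\log\Delta$. At $b^2=\beta-2\log\log\Delta$, equation (3) gives $M_2^2=O(\log^{-3/2}\Delta)$. This is below $r_*^2$ for large $\Delta$, so $b_c^2\le\beta-2\log\log\Delta$.

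**Locality.** Let $H$ be a connected induced subgraph with at least two nodes. By Lemma A.2 and induction, $Q_l^H\le Q_l^G[H]$. Ignition in $H$ therefore implies ignition in $G$, and $b_c(H)\le b_c(G)$.

Conversely, by (2), the bias $b=b_c(G)\exp(-C\omega p^{-k})$ has $r_l(u)>4$ for some $u$ and some $l\le k+1$. This amplitude is the same in $G$ and in $G[u,k]$. Hence $b<b_c(G[u,k])$, which completes the proof of Theorem 4.2. ∎

## D Bounds for the Spectral Gap with Data Separation

Let $\varrho_L=\min\{1,\min_{l\le L}\min_ur_l(u)\}$. It is positive by (1).

**Lemma D.1.** In both settings of Theorem 4.3, $\Lambda_L\ge\exp(-C_\star L/\varrho_L^2)$.

*Proof.* In the graph-level setting we work on the disjoint union. The Schur product theorem gives $\Theta_L\succeq T_L$. Lemma A.4 gives $T_1\succ0$, which settles $L=1$. Assume $L\ge2$.

*The linear part.* Let $Z$ have covariance $\Sigma_l$, and let $\Gamma_l$ be diagonal with entries $\sqrt2\Pr[Z_u>b]$. These entries are at least $\pi_0:=ce^{-1/\varrho_L^2}$. By Gaussian integration by parts, each coordinate of $\sqrt2\sigma(Z-b)-\Gamma_lZ$ is orthogonal in $L^2$ to each coordinate of $Z$. Hence
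$$T_l\succeq\Gamma_l\Sigma_l\Gamma_l.\tag{5}$$

Let $\Pi$ be the orthogonal projection onto the range of $B$, and let $\lambda_*$ be the smallest nonzero singular value of $B$. Since $B$ is symmetric, $\|By\|\ge\lambda_*\|\Pi y\|$. In particular $\Sigma_2\succeq\lambda_{\min}(T_1)\lambda_*^2\,\Pi$. Also,
$$\|\Pi\Gamma_lBy\|\,\|By\|\ge\langle\Gamma_lBy,By\rangle\ge\pi_0\|By\|^2.$$
So by (5), $\Sigma_l\succeq\mu\Pi$ implies $\Sigma_{l+1}\succeq\mu\pi_0^2\lambda_*^2\,\Pi$. We obtain $\Sigma_L\succeq\mu_L\Pi$ with $\mu_L\ge\exp(-C_\star L/\varrho_L^2)$.

*Node level.* For distinct $u,v\in S$, the vectors $Ae_u$ and $Ae_v$ are distinct nonzero $0/1$ vectors, so they are not parallel. Then neither are $\Pi e_u$ and $\Pi e_v$. At level $L$, for every real $t$,
$$\mathbb E(Z_u-tZ_v)^2\ge\mu_L\|\Pi(e_u-te_v)\|^2\ge\mu_L/C_\star.$$
Since $\mathbb EZ_u^2\le K^{2L}$, the correlation satisfies $1-\rho_{uv}^2\ge\mu_L/(C_\star K^{2L})$. Apply Lemma A.4 to the standardized variables, with thresholds $1/r_L(u)\le1/\varrho_L$. Undoing the standardization multiplies the bound by at least $b^2\varrho_L^2$, and the claim follows.

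*Graph level.* Let $\mathbf 1_i$ be the indicator vector of $G_i$, and let $y=\sum_iy_i\mathbf 1_i$. The matrix $\Pi$ is block diagonal, so (5) gives
$$y^\top T_Ly\ge\mu_L\sum_iy_i^2\|\Pi\Gamma_L\mathbf 1_i\|^2.$$
Testing against the nonnegative vector $B\mathbf 1_i$ gives $\|\Pi\Gamma_L\mathbf 1_i\|\ge\pi_0\|B\mathbf 1_i\|_1/\|B\mathbf 1_i\|_2\ge\pi_0$. ∎

**Proof of Theorem 4.3.** If $b\le b_c$, then $M_l\ge r_*$ for all $l$, in each graph. By (1), every amplitude at level $l+N$ is at least the $N$-fold iterate of $\psi$ at $r_*$. So $\inf_L\varrho_L>0$, and Lemma D.1 gives $\Lambda_L\ge e^{-C_\star L}$.

For any $b$, we have $r_{l+1}(u)\ge\psi(r_l(u))$. By Lemma A.1, the numbers $t_l=4+2/r_l(u)^2$ satisfy $t_{l+1}\le e^{t_l}$. Hence $\varrho_L^{-2}\le\mathrm{tow}(L+C_\star)$, and Lemma D.1 gives $1/\Lambda_L\le\mathrm{tow}(L+C_\star)$ after enlarging $C_\star$.

Finally, $\Lambda_L$ is at most any diagonal entry of the kernel matrix. For $b>b_c$, Theorem 4.1 therefore gives $1/\Lambda_L\ge\mathrm{tow}(L-C_\star)$. ∎

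## E Equivalence Results

### E.1 A sufficient width

Let $\lambda=\min\{1,\Lambda_L\}$ and $m\ge(e^L/\lambda)^{C_\star}$. We write $U\lesssim V$ for $U\le e^{C_\star L}(\log m)^{C}V$.

Each concentration bound below is used with failure probability at most $m^{-3}$, and there are at most $C_\star Lm$ of them. So they hold together with probability at least $0.9$. In particular $\|W^l\|\le3\sqrt m$ at initialization. It follows that $\|g^l_u\|,\|h^l_u\|\le e^{C_\star l}$ whenever $\|\theta-\theta_0\|\le\sqrt m$.

Because $b>0$, a centered Gaussian $Z$ of *any* variance satisfies
$$\Pr[|Z-b|\le\tau]\le C\tau/b.\tag{6}$$

**Lemma E.1 (Initial kernel).** For all $u,v$,
$$|\langle\nabla f(\theta_0,u),\nabla f(\theta_0,v)\rangle-\Theta_L(u,v)|\lesssim m^{-1/6}.$$

*Proof.* Let $\hat\Sigma_l$ and $\hat T_l$ be the Gram matrices of the $g^l_u$ and of the $h^l_u$. Let $\mathsf d(Q,Q')$ be the 2-Wasserstein distance between centered Gaussians with these covariances.

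The map $\Sigma_l\mapsto T_l$ is $\sqrt2$-Lipschitz for $\mathsf d$. To see this, apply $\sqrt2\sigma(\cdot-b)$ to an optimal coupling, and take the centered Gaussian pair with the same second moments. The map $T\mapsto BTB$ is $K$-Lipschitz.

Given the earlier levels, Bernstein's inequality puts $\hat T_l$ within $\lesssim m^{-1/2}$ of its conditional mean. By Powers–Størmer, the error in $\mathsf d$ is $\lesssim m^{-1/4}$. By induction,
$$\mathsf d(\hat\Sigma_l,\Sigma_l)+\mathsf d(\hat T_l,T_l)\lesssim m^{-1/4}.\tag{7}$$
By Cauchy–Schwarz, the same bound holds for the entries of $\hat\Sigma_l-\Sigma_l$ and $\hat T_l-T_l$.

Let $D^l_u$ be the diagonal $0/1$ matrix of active neurons. Under an optimal coupling for $\hat\Sigma_l$ and $\Sigma_l$, the two indicators of $Z_u>b$ differ with probability at most $C\tau/b+\mathsf d^2/\tau^2$, by (6) and Markov's inequality. Taking $\tau=m^{-1/6}$ and applying Hoeffding's inequality gives
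$$|\tfrac2m\operatorname{tr}(D^l_uD^l_v)-\dot T_l(u,v)|\lesssim m^{-1/6}.$$

Let $J^l_u$ be the Jacobian of $h^l_u$ with respect to the weights, and let $F^l_{uv}=J^l_u(J^l_v)^\top$. The chain rule gives
$$F^l_{uv}=\tfrac2mD^l_u\big(W^lE^l_{uv}(W^l)^\top+\hat\Sigma_l(u,v)I\big)D^l_v,\qquad E^l_{uv}=\sum_{u',v'}B_{uu'}B_{vv'}F^{l-1}_{u'v'},$$
with $E^1_{uv}=0$. By induction, these matrices have operator norm at most $e^{C_\star l}/m$. So their Frobenius norms are $\lesssim m^{-1/2}$ and their traces are $\lesssim1$ in absolute value.

The matrix $E^l_{uv}$ is independent of $W^l$. By Hanson–Wright, each diagonal entry of $W^lE^l_{uv}(W^l)^\top$ is within $\lesssim m^{-1/2}$ of $\operatorname{tr}E^l_{uv}$. Consequently $\hat\Theta_l(u,v):=\operatorname{tr}F^l_{uv}+\hat T_l(u,v)$ satisfies
$$\hat\Theta_l=(B\hat\Theta_{l-1}B)\circ\dot T_l+T_l$$
up to an entrywise error $\lesssim m^{-1/6}$, with $P_1$ in place of $B\hat\Theta_0B$. Errors grow by a factor of at most $K^2$ per level, so $|\hat\Theta_L-\Theta_L|\lesssim m^{-1/6}$ entrywise.

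The inner product in the lemma equals $a^\top F^L_{uv}a+\hat T_L(u,v)$. Applying Hanson–Wright to $a$ finishes the proof. ∎

**Lemma E.2 (Kernel perturbation).** Compute gradients with the convention $\sigma'(0)=0$. For every node $w$ and all $\|\theta-\theta_0\|\le m^{1/4}$,
$$\|\nabla f(\theta,w)-\nabla f(\theta_0,w)\|\lesssim m^{-1/12}.$$

*Proof.* Induction over the levels shows that each $z^l_u$ changes by $\lesssim m^{1/4}$ in Euclidean norm, and that each $g^l_u$ and $h^l_u$ changes by $\lesssim m^{-1/4}$.

By (6) and Hoeffding's inequality, $\lesssim m^{5/6}$ initial coordinates of $z^l_u$ lie within $m^{-1/6}$ of $b$. The number of coordinates that move by more than $m^{-1/6}$ is also $\lesssim m^{5/6}$. So $D^l_u$ changes in $\lesssim m^{5/6}$ entries.

Define the backward vectors
$$q^L_u=\mathbf 1[u=w]\,a,\qquad q^{l-1}_v=\sqrt{2/m}\sum_uB_{uv}(W^l)^\top D^l_uq^l_u.$$
Then $\nabla_{W^l}f=\sqrt{2/m}\sum_uD^l_uq^l_u(g^l_u)^\top$ and $\nabla_af=h^L_w$.

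At initialization, $q^l_u$ is the image of $a$ under a matrix that is independent of $a$ and has norm at most $e^{C_\star L}$. Hoeffding's inequality gives $\|q^l_u\|_\infty\lesssim1$ there. With a subscript $0$ for initial values,
$$\|Dq-D_0q_0\|\le\|q-q_0\|+\|(D-D_0)q_0\|,\qquad\|(D-D_0)q_0\|\lesssim m^{5/12}.$$
One backward step multiplies this error by at most $C_\star$, and the change in $W^l$ adds $\lesssim m^{1/4}$. Hence $\|Dq-D_0q_0\|\lesssim m^{5/12}$ at all levels. Substituting into the gradient formulas proves the lemma. ∎

**Upper bounds in Theorem 4.4.** Take $\kappa=m^{-1/8}$ and a step size $\eta$ with $\eta\kappa^2=1/\|\Theta_L\|$. Let $e_t=Y-\kappa f(\theta_t,S)$. By Hoeffding's inequality, $|f(\theta_0,v)|\lesssim1$ for all $v$.

Along a segment in parameter space, each preactivation is continuous and piecewise polynomial. Outside finitely many points, it is either different from $b$ or locally constant. So the increment of $f$ along the segment is the integral of the gradient above. While the iterates stay in the ball of Lemma E.2, the two lemmas give
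$$\kappa f(\theta_{t+1},\cdot)-\kappa f(\theta_t,\cdot)=\eta\kappa^2\big(\Theta_L(\cdot,S)+\mathcal E_t\big)e_t,\qquad\|\mathcal E_t\|\lesssim m^{-1/12}.\tag{8}$$

Our choice of $m$ ensures $\|\mathcal E_t\|\le\lambda/2$. Hence $\|e_{t+1}\|\le(1-\eta\kappa^2\lambda/2)\|e_t\|$, and $\eta\kappa^2\sum_t\|e_t\|\lesssim1/\lambda$. The path traveled, including the next step, has length $\lesssim1/(\kappa\lambda)$, which is less than $m^{1/4}$. By induction the iterates never leave the ball. They converge, and $e_t\to0$.

Let $y=\eta\kappa^2\sum_te_t$. Summing (8) gives
$$\|\kappa f(\theta_\infty,\cdot)-\Theta_L(\cdot,S)y\|\lesssim m^{-1/12}/\lambda.$$
On $S$ the first term equals $Y$, so $\|y-\Theta_L[S]^{-1}Y\|\lesssim m^{-1/12}/\lambda^2$. The prediction error at every node is therefore $\lesssim m^{-1/12}/\lambda^2$, which is at most $\varepsilon$ for our choice of $m$. Theorem 4.3 now gives both upper bounds. ∎

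### E.2 A necessary width

Let $b>b_c$ and $\hat M_l=\max_u\|g^l_u\|/b$. Call a level *silent* if none of its neurons is active at any node. A silent level makes all later levels silent.

If level $L$ is silent, the output and its gradient vanish. Gradient descent then predicts $0$ forever, whereas $u^*=\pm1$ on $S$. It remains to show that level $L$ is silent with probability at least $0.9$ when $m\le\mathrm{tow}(L-C_\star)$.

If $\hat M_l\le1/s$ with $s\ge1$, Lemma A.1 gives $\mathbb E[\hat M_{l+1}^2\mid W^1,\dots,W^{l-1}]\le NK^2e^{-s^2/2}$. For $s$ above a constant $s_0=s_0(N,K)$, Markov's inequality then gives $\hat M_{l+1}\le e^{-s}$, except with probability $e^{-s}$. Put $s_{j+1}=e^{s_j}$. Enlarge $s_0$ so that $\sum_je^{-s_j}\le0.01$, and so that $Nse^{-s^2/2}\le0.01$ for all $s\ge s_0$.

By Theorem 4.1, there is a level $l_1$ with $M_{l_1}<1/(2s_0)$. By (7), applied at the fixed depth $l_1$, there is an $m_0$ such that $\hat M_{l_1}\le1/s_0$ with probability at least $0.99$ for all $m\ge m_0$. Neither $l_1$ nor $m_0$ depends on $L$.

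*Case $m_0\le m\le\mathrm{tow}(L-l_1)$.* With probability at least $0.98$ we have $\hat M_L\le1/s$, where $s=s_{L-l_1}\ge m$. Given this, some neuron of level $L$ is active with probability at most $Nme^{-s^2/2}\le0.01$.

*Case $m<m_0$.* For $l\ge2$ the vectors $g^l_u$ are nonnegative, so level $l$ is silent whenever all entries of $W^l$ are negative. These events are independent, and each has probability at least $2^{-m_0^2}$. For large $L$, one of them occurs with probability at least $0.9$.

This completes the proof of Theorem 4.4. ∎

## F Narrow Networks

**Proof of Theorem 4.5, part 1.** Given the earlier levels, $\|g^{l+1}_u\|/b$ is a function of $W^l$ with Lipschitz constant $\Delta\sqrt{2/m}\,\hat M_l$. It exceeds its mean by more than $\hat M_l/32$ with probability at most $e^{-cm/\Delta^2}$. We exclude these events.

For $l=1$, the mean is at most $r_2(u)\le r_*/2$ by (4), and $\hat M_1=1/b\le8r_*$. So $\hat M_2<r_*$. For $l\ge2$ with $\hat M_l<r_*$, the mean is at most $\Delta\psi(\hat M_l)\le\hat M_l/4$. So $\hat M_{l+1}\le\hat M_l/2$.

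After $k=\lceil\log_2\log(100Nm)\rceil$ halvings, $1/\hat M_{k+2}\ge8\log(100Nm)$. By a union bound, level $k+2$ is then silent with probability at least $0.99$. The excluded events have total probability at most $(k+1)Ne^{-cm/\Delta^2}$. This is at most $0.01$, because $m\ge C\Delta^2\log N$ and $\Delta\le N$. ∎

**Proof of part 2.** Take $\lfloor N/\Delta\rfloor$ disjoint cliques of size $\Delta-2$. Join one node from each clique, together with all leftover nodes, in a path. In each clique, the other $\Delta-3\ge\Delta/2$ nodes have the same neighborhood. We call them *inner* nodes. From level 2 on, they share one vector $g^l$.

Give every node of the $j$-th clique the input $e_j$, and give the leftover nodes arbitrary unit inputs. Let $w$ be the first row of $W^1$. There are at least $N^{0.98}$ cliques, so $\max_j\langle w,e_j\rangle>\sqrt{\log N}$ with probability at least $0.99$. Now perturb the inputs to make them separated. For a small enough perturbation, with probability at least $0.98$, some clique has $\langle w,x_v\rangle>\sqrt{\log N}$ at all its nodes.

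We follow the inner nodes of such a clique. All vectors $h^l_v$ are nonnegative, so $\|g^{l+1}\|\ge\frac\Delta2\|h^l\|$ for $l\ge2$.

*Level 2.* Since $b\le0.3\sqrt{\log N}$ and $m\le c\Delta^2\log N$, the first coordinate alone gives
$$\|g^2\|\ge\tfrac\Delta2\sqrt{2/m}\cdot\tfrac12\sqrt{\log N}\ge8.$$

*Level 3.* For large $\Delta$, each preactivation of level 2 exceeds $b+1$ with probability at least $\Pr[\xi>(b+1)/8]\ge\Delta^{-1/2}$. Since $m\ge\Delta$, the Chernoff bound shows that at least $m\Delta^{-1/2}/2$ of them do so, with probability at least $0.99$. Then $\|h^2\|\ge\Delta^{-1/4}$, and $\|g^3\|\ge\Delta^{3/4}/2\ge4b$.

*Later levels.* Suppose $\|g^l\|\ge4b$. Each preactivation exceeds $\|g^l\|/2$ with probability greater than $0.3$. Except with probability $e^{-c'm}$ for an absolute $c'>0$, at least $m/4$ of them do so, and these neurons are active. In that case $\|h^l\|\ge\|g^l\|/6$, so $\|g^{l+1}\|\ge\|g^l\|$.

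A union bound over the $L\le e^{cm}$ levels, with $c\le c'/2$, finishes the proof. ∎
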